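# Amplifying Every Symmetric Estimator: The $n^{5/6}$ Limit of Data Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data amplification lets $n$ samples do what the empirical estimator does with nearly $n\log n$, on every discrete distribution. We ask how much of this gain survives when the empirical estimator is replaced by an *arbitrary* estimator that ignores the names of the symbols. The answer is $n^{5/6}$ extra samples.

We construct one randomized map that turns an unlabeled sample of size $n$ into an unlabeled sample of size $n+m$. Whenever $m=o(n^{5/6})$, its total-variation error vanishes uniformly over all distributions and alphabets. The threshold is exact, with no logarithmic gap. Already for Shannon entropy, there is a symmetric estimator using $n+O(n^{5/6})$ samples that no $n$-sample estimator can match.

## 1 Symmetric Estimators

Let $p$ be an unknown distribution over a countable alphabet $\mathcal X$ of size $k\le\infty$, and let $X^n$ be $n$ independent draws from $p$. A property $f(p)$ is *symmetric* if renaming the symbols leaves it unchanged. Examples are Shannon entropy $\sum_x p_x\log(1/p_x)$, normalized support size $\frac1k\sum_x\mathbf 1_{p_x>0}$, and distance to uniformity $\sum_x|p_x-1/k|$. Logarithms are natural.

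The *profile* of $X^n$ is the multiset of its nonzero symbol counts. We denote its law by $P_{p,n}$. An estimator is *symmetric* if it is a possibly randomized function of the profile. The standard methods for symmetric properties are of this kind.

- **Empirical estimators** evaluate $f$ at the observed frequencies, with or without a bias correction.
- **Min-max estimators** use linear programming or polynomial approximation [3, 4, 5].
- **Profile maximum likelihood** evaluates $f$ at a distribution making the observed profile most likely [6].

The loss of an estimator $\hat f$ is $L_{\hat f}(p,n)=\mathbb E(\hat f(X^n)-f(p))^2$.

## 2 Recent Results

Hao, Orlitsky, Suresh, and Wu [1] introduced data amplification. For many properties, their estimator with $2n$ samples matches the empirical estimator with about $n\sqrt{\log n}$ samples, on every distribution and up to a vanishing slack. Hao and Orlitsky [2] raised the factor to order $\log n$. Both results exploit the empirical estimator's large bias, so neither applies to a benchmark that already uses its data well.

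To compete with every benchmark, one can try to simulate the larger sample itself. This idea goes back to Le Cam [7] and was developed as *sample amplification* by Axelrod, Garg, Sharan, and Valiant [8]; see also [9, 10]. Over $k$ symbols, $\Theta(n/\sqrt k)$ samples can be added. Unlike the guarantee of [1], this deteriorates with the alphabet. It gives $\sqrt n$ samples when $k=n$, and none when $k\gg n^2$. The open problems in [8] include weaker verifiers and competition with an amplifier that knows $p$ up to relabeling. In those formulations the output is still a labeled sample.

Profiles are known to behave in some respects like a model of dimension $n^{1/3}$. Up to logarithms, this is their compression redundancy [11], and $n^{1/3}/n$ is the optimal regret in competitive distribution estimation [12, 13]. Appending predicted symbols one at a time, and paying that regret for each, would stall near $n^{2/3}$ added samples.

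## 3 New Results

Is there an alphabet-independent amplification guarantee for every symmetric estimator? To our knowledge this question has not been studied.

An *amplifier* $\mathcal A$ is a randomized map from profiles of size $n$ to profiles of size $n+m$. The best possible error is
$$\varepsilon_k(n,m)=\inf_{\mathcal A}\sup_p \mathrm{TV}(\mathcal AP_{p,n},P_{p,n+m}).$$
It is nondecreasing in $m$, because profiles can be subsampled. We also use the Hellinger distance, defined by $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which satisfies $\mathrm{TV}\le H$.

Our upper bound adapts to the distribution through the *effective dimension*
$$\mathsf D_\beta(p,n)=\sum_{j\ge1}k_j^\beta,\qquad k_j=\#\{x: j\le\sqrt{np_x}<j+1\}.$$

**Theorem 1.** *For every $\beta\in(0,1/4]$ there is a constant $C_\beta$ with the following property. For $n\ge2$ and $\sqrt n\log n\le m\le n$, there is an amplifier $\mathcal A$, independent of the alphabet, such that for all $p$,*
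$$H^2(\mathcal AP_{p,n},P_{p,n+m})\le C_\beta\Big(\frac{m^2}{n^2}\,\mathsf D_\beta(p,n)+\frac mn\log^8n\Big).$$
*Moreover, $\mathsf D_\beta(p,n)\le\min\{k,4n^{1/3}\}$.*

The worst case of this bound is tight up to absolute constants.

**Theorem 2.** *Let $\kappa=\min\{k,n^{1/3}\}$. For all large $n$ and $n\log^8n/\kappa\le m\le n$,*
$$\varepsilon_k(n,m)=\Theta\Big(\min\Big\{1,\frac{m\sqrt\kappa}{n}\Big\}\Big).$$
*In particular, for $k\ge n^{1/3}$, $\varepsilon_k(n,m)\to0$ if and only if $m=o(n^{5/6})$.*

Matching one estimator of one property is a weaker goal than simulating the profile. Nevertheless, it meets the same limit.

**Theorem 3.** *Let $f$ be Shannon entropy with $k=\infty$, or normalized support size or distance to uniformity with $n^5\le k<\infty$. There is an absolute constant $C$ such that the following holds for large $n$ and $Cn^{5/6}\le m\le n$. There are a symmetric estimator $\hat f$ and a finite family $\mathcal P$, on which $f$ takes two values at distance $v\ge1/5$, such that*
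$$\max_{p\in\mathcal P}L_{\hat f}(p,n+m)\le v^2\,\frac{Cn^{5/6}}m,\qquad \inf_{\tilde f}\max_{p\in\mathcal P}L_{\tilde f}(p,n)\ge v^2\Big(\frac14-\frac{Cn^{5/6}}m\Big).$$
*The infimum is over all estimators, symmetric or not.*

## 4 Implications

**Amplification of every symmetric estimator.** Let $f$ and a symmetric estimator $\hat f$ take values in $[0,1]$, and put $f^*=\hat f\circ\mathcal A$. For any $[0,1]$-valued loss, the square roots of its expectations under $P$ and $Q$ differ by at most $H(P,Q)$. Hence for all $p$, $m\le n$, and $a\in(0,1]$,
$$L_{f^*}(p,n)\le(1+a)\,L_{\hat f}(p,n+m)+\frac Ca\Big(\frac{m^2}{n^{5/3}}+\frac{\log^{16}n}{n^{1/3}}\Big).$$
This has the form of the guarantee in [1], but requires no additivity, smoothness, or knowledge of $\hat f$. Compared with labeled amplification, the gain improves from $\sqrt n$ to $n^{5/6}$ when $k=n$, and it persists for infinite alphabets.

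**The sharpest possible threshold.** Consider a label-invariant testing or estimation problem on a finite alphabet, with loss in $[0,1]$. Random relabeling shows that symmetric procedures suffice for its min-max risk. That risk therefore changes by $o(1)$ between $n$ and $n+o(n^{5/6})$ samples, however the problem depends on $n$. By Theorem 3, it can fall from nearly its trivial value to nearly zero within $O(n^{5/6})$ samples.

**Simpler distributions gain more.** A uniform distribution has $\mathsf D_\beta\le n^\beta$, so $n^{1-\beta}$ samples can be added. For a Zipf distribution with power $\alpha>1$, put $j_*=n^{1/(\alpha+2)}$. Then $k_j\le1+O((j_*/j)^{1+2/\alpha})$, and only $O(j_*)$ symbols have $\sqrt{np_x}>j_*$. Thus $\mathsf D_\beta=O(j_*)$. For the power $1.5$ tested in [1], any $m=o(n^{6/7})$ is possible.

Section 5 describes the amplifier. All proofs are in the appendix.

## 5 The Amplifier $\mathcal A$

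Let $\gamma=\beta/4$, and let $\eta\in(0,1]$ be a constant depending on $\beta$, chosen in Appendix E. Set
$$n_0=\frac{n-m/2}{1+\eta},\qquad \delta=\frac{2m}{\eta n_0},\qquad w_0=\lceil\log n\rceil,\qquad\lambda_x=n_0p_x.$$
The Hellinger bound in Theorem 1 is trivial if $\delta>1/2$ or $n$ is bounded. We therefore assume that $\delta\le1/2$ and $n$ is large.

**Splitting.** Name the observed symbols arbitrarily and shuffle the sample. Cut off two disjoint blocks of independent lengths $\mathrm{Poi}(n_0)$ and $\mathrm{Poi}(\eta n_0)$. Apart from the unlikely event that the blocks do not fit, the counts in them are independent variables
$$A_x\sim\mathrm{Poi}(\lambda_x),\qquad Y_x\sim\mathrm{Poi}(\eta\lambda_x).$$
The *target* is the multiset of nonzero pairs $(A_x,Y_x^+)$, where $Y_x^+\sim\mathrm{Poi}((1+\delta)\eta\lambda_x)$. Adding the two coordinates of the target gives the profile of $\mathrm{Poi}(n+3m/2)$ samples, from which we draw $n+m$ without replacement. If either size requirement fails, we output a fixed profile.

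We group the symbols by $A_x$ and process the groups independently. The *small groups* are $\{x:A_x=a\}$ for $0\le a<w_0^2$. The *large groups* are $\{x:A_x\in I_w\}$ for $w\ge w_0$, where $I_w=\{w^2,\dots,w^2+2w\}$.

**Small groups.** Let $\Phi_j$ be the number of members whose second coordinate is currently $j$. Run a Markov chain for times $s\in[1,1+\delta]$. Whenever $\Phi_j>0$, it raises one such coordinate from $j$ to $j+1$ at rate
$$\hat M_j=(j+1)(\Phi_{j+1}+1)/s.$$
This is the add-one Good–Turing rule [12]. In the group $a=0$, the move from $0$ to $1$ is always allowed and creates a new symbol.

**Large groups.** Let the group $S$ for $I_w$ have $\ell$ members. With the absolute constant $C_1$ of Appendix C, put
$$\epsilon=\delta\ell^\gamma,\qquad\mu=(1+\delta)\eta w^2,\qquad J=\lfloor\gamma\log\ell/\log C_1\rfloor.$$
Let $\pi_1$ be $\mathrm{Poi}(w^2)$ conditioned on $I_w$, and let $\pi=\pi_1\otimes\mathrm{Poi}(\mu)$. Let $\xi_j$ and $c_r$ be the orthonormal polynomials of $\pi_1$ and $\mathrm{Poi}(\mu)$, and put $\phi_{jr}(a,y)=\xi_j(a)c_r(y)$.

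1. Add an independent $\mathrm{Poi}(\delta\eta w^2)$ variable to each $Y_x$, and call the resulting pairs $Z_x$. If $\ell=1$, $\ell>n$, or $\epsilon>1/2$, stop.
2. Split $S$ uniformly at random into sets $S'$ and $S''$ of sizes $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$.
3. Form
$$\tilde\nu=\sum_{j,r=0}^J\omega_r\Big(\frac1{|S''|}\sum_{x\in S''}\phi_{jr}(Z_x)\Big)\phi_{jr},\qquad\omega_r=1+\frac{(1+\delta)^r-1}\epsilon,$$
and let $\hat\nu=\tilde\nu_+/\int\tilde\nu_+\,d\pi$. Independently with probability $\epsilon$, replace each pair in $S'$ by a fresh draw from $\hat\nu\,d\pi$.
4. Repeat Step 3 with the roles exchanged. As training pairs, use copies of the updated pairs of $S'$ in which $y$ is replaced by $\mathrm{Bin}(y,\frac1{1+\delta})+\mathrm{Poi}(\delta\eta w^2)$.

As in [1], Step 3 estimates a truncated series without bias. Here the series is chosen to make the *average* law of the updated pairs nearly correct. Each individual law can still be wrong by order $\epsilon$, which would cost $\ell\epsilon^2$ in squared Hellinger distance if labels were visible. Lemma 1 shows that erasing the labels removes the factor $\ell$.

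## 6 Conclusion

The empirical estimator can be amplified by a logarithmic factor. Every symmetric estimator can be amplified by $o(n^{5/6})$ samples, and some by no more than $O(n^{5/6})$. We have not optimized constants or determined the exact order of $\varepsilon_k(n,m)$ below the range of Theorem 2. The estimator in Theorem 3 comes from a random code, and we do not know whether an efficient one attains the same limit.

# Appendix

## A Outline

Appendix B collects standard facts and proves the label-erasing lemma. Appendices C and D analyze large and small groups, and Appendix E combines them to prove Theorem 1. Appendix F proves Theorems 2 and 3. The constants $c,C>0$ may change from line to line.

## B Preliminary Results

### B.1 Standard facts

The distance $H$ is a metric and does not increase under randomized maps. Its square is jointly convex, subadditive over products, and at most $\min\{2\mathrm{TV},\mathrm{KL}\}$.

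Let $d(a,b)=a\log(a/b)-a+b$. Then $(\sqrt a-\sqrt b)^2\le d(a,b)\le(a-b)^2/b$. For $N\sim\mathrm{Poi}(\lambda)$, Chernoff's bound gives
$$\mathbb P(|\sqrt N-\sqrt\lambda|\ge t)\le2e^{-t^2}.\tag{1}$$
Also, $\|N-\lambda\|_q\le C_q\sqrt\lambda$ when $\lambda\ge1$. If $W$ is Poisson or a sum of independent Bernoulli variables, then $\mathbb P(W\le\mathbb EW/2)\le e^{-\mathbb EW/8}$, so
$$\|1/(W+1)\|_q\le C_q/(1+\mathbb EW).\tag{2}$$

We use the following consequence of Girsanov's formula [19]. Suppose a nonexplosive multitype counting process has the same initial law under $P$ and $Q$, and has intensities $a_j(s)$ and $\bar a_j(s)$, respectively, given its own history. Then
$$\mathrm{KL}(P\|Q)=\mathbb E_P\int\sum_jd(a_j(s),\bar a_j(s))\,ds.\tag{3}$$

### B.2 Erasing labels

Let $\pi$ be a distribution on a countable set. Densities and their norms are taken with respect to $\pi$. Write $f_1*\dots*f_\ell$ for the law of the multiset of independent draws from $f_1,\dots,f_\ell$. This operation is symmetric and extends multilinearly to signed densities.

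Roos [16], Han and Niles-Weed [14], and Liang and Han [15] compare such laws with their i.i.d. counterparts, using the vanishing of a first-order term. We use the same cancellation to compare two such laws, with a bound proportional to the perturbation.

**Lemma 1.** *Let $B\ge1$, and let $f_i,g_i$, $1\le i\le\ell$, be probability densities with $\|f_i\|_4,\|1/f_i\|_2,\|1/g_i\|_2\le B$. Put $h_i=g_i-f_i$ and $\bar h=\frac1\ell\sum_ih_i$. Then*
$$H(f_1*\dots*f_\ell,\ g_1*\dots*g_\ell)\le CB^2\big(\sqrt\ell\,\|\bar h\|_4+\max_i\|h_i\|_4\big).$$

*Proof.* We may assume $\rho=\max_i\|h_i\|_4\le1$. For $\tau\in[0,1]$, let $u_i=f_i+\tau h_i$ and $P_\tau=u_1*\dots*u_\ell$. Then $\|u_i\|_4\le2B$, and $\|1/u_i\|_2\le B$ by convexity. Hence $\int\phi^2/u_i\le B\|\phi\|_4^2$ for every $\phi$.

Let $u_{-i}$ and $u_{-ij}$ be the $*$-products with the indicated factors omitted. Since $\sum_i(h_i-\bar h)=0$,
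$$\begin{aligned}\dot P_\tau=\sum_ih_i*u_{-i}&=\sum_i\bar h*u_{-i}+\frac1\ell\sum_{i,j}(h_i-\bar h)*(u_{-i}-u_{-j})\\&=\sum_i\bar h*u_{-i}+\frac1\ell\sum_{i\ne j}(h_i-\bar h)*(u_j-u_i)*u_{-ij}.\end{aligned}$$
Take independent $Z_i\sim u_i$. The identity says that $\dot P_\tau/P_\tau$ is the conditional expectation of $U_1+U_2$ given the multiset, where
$$U_1=\sum_i\frac{\bar h}{u_i}(Z_i),\qquad U_2=\frac1\ell\sum_{i\ne j}\frac{h_i-\bar h}{u_i}(Z_i)\,\frac{u_j-u_i}{u_j}(Z_j).$$
Every displayed ratio has mean zero. Thus the terms of $U_1$ are orthogonal, as are terms of $U_2$ with different unordered pairs $\{i,j\}$. It follows that
$$\mathbb EU_1^2\le\ell B\|\bar h\|_4^2,\qquad\mathbb EU_2^2\le2\cdot B(2\rho)^2\cdot B(4B)^2.$$
The curve $\sqrt{P_\tau}$ has Euclidean speed at most $\frac12\|U_1+U_2\|_2$. Integrating over $\tau$ proves the lemma. ∎

## C Large Counts

Fix a large group $S$ of size $\ell$, condition on $A_x\in I_w$ for all $x\in S$, and put
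$$R=\max_{x\in S}|\sqrt{\lambda_x}-w|,\qquad\Gamma=e^{1+R+\eta R^2}.$$

**Lemma 2.** *Suppose $\ell\le n$, $R\le w/4$, and $w\ge4/\eta$. The squared Hellinger distance between the group's output and its target is at most $\delta^2\ell^{3\gamma}\Gamma^{C_*}$, where $C_*$ depends only on $\gamma$.*

Throughout this appendix, constants may depend on $\gamma$ but **not on $\eta$**. The lemma is trivial if $\epsilon>1/2$, so assume $\delta\le\epsilon\le1/2$. Note that $J\le\log\ell\le w\le\mu/4$.

### C.1 Moment bounds

Let $\theta_x=\lambda_x/w^2-1$. Then
$$-\tfrac7{16}\le\theta_x\le\tfrac9{16},\qquad|\theta_x|\le\tfrac{9R}{4w},\qquad\mu\theta_x^2\le8\eta R^2.$$
The density of $A_x$ with respect to $\pi_1$ is $\alpha_x(a)=\alpha_x(w^2)e^{t_x(a)}$, where $t_x(a)=(a-w^2)\log(1+\theta_x)$. On $I_w$, the function $t_x$ has constant sign and $|t_x|\le9R$. Hence $e^{-9R}\le\alpha_x\le e^{9R}$.

Put $\Lambda_\theta(y)=e^{-\mu\theta}(1+\theta)^y$. With respect to $\pi$, the pair $Z_x$ and its target have densities
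$$f_x=\alpha_x\Lambda_{\theta_x/(1+\delta)},\qquad f_x^+=\alpha_x\Lambda_{\theta_x}.$$
For real $q$ and complex $|\theta|\le3/4$,
$$\int|\Lambda_\theta|^q\,d\pi=\exp\big(\mu(|1+\theta|^q-1-q\,\mathrm{Re}\,\theta)\big)\le e^{C_q\mu|\theta|^2}.\tag{4}$$
Also $\partial_\theta\Lambda_\theta=\Lambda_\theta\cdot(y-\mu-\mu\theta)/(1+\theta)$, and the parameters of $f_x$ and $f_x^+$ differ by at most $\delta|\theta_x|$. By (4) and Cauchy–Schwarz, for each fixed $q\ge1$,
$$\|f_x^{\pm1}\|_q,\ \|(f_x^+)^{\pm1}\|_q\le\Gamma^{C_q},\qquad\|f_x^+-f_x\|_q\le\delta\,\Gamma^{C_q}.\tag{5}$$
Together with Lemma 1, this settles the case $\ell=1$. Assume from now on that $\ell\ge2$.

Define $\nu_x=f_x+(f_x^+-f_x)/\epsilon$, so that $f_x^+=(1-\epsilon)f_x+\epsilon\nu_x$. For $q=1/(2\gamma)$, its negative part satisfies
$$(\nu_x)_-\le f_x\Big(\frac{|f_x^+-f_x|}{\epsilon f_x}\Big)^q.$$
Since $(\delta/\epsilon)^q=\ell^{-1/2}$, Cauchy–Schwarz and (5) give
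$$\|\nu_x\|_6\le\Gamma^C,\qquad\|(\nu_x)_-\|_4\le\ell^{-1/2}\Gamma^C.\tag{6}$$

### C.2 Polynomial approximation

The identity $\int\Lambda_\theta\Lambda_{\theta'}=e^{\mu\theta\theta'}$ yields the Charlier expansion
$$\Lambda_\theta=\sum_{r\ge0}\frac{(\theta\sqrt\mu)^r}{\sqrt{r!}}c_r.$$
With $z_x=\theta_x\sqrt\mu/(1+\delta)$, we obtain
$$\nu_x=\alpha_x\sum_{r\ge0}\omega_r\frac{z_x^r}{\sqrt{r!}}c_r,\qquad\langle\nu_x,\phi_{jr}\rangle=\omega_r\langle f_x,\phi_{jr}\rangle,\qquad1\le\omega_r\le2^r.\tag{7}$$

Let $V$ be the span of the $\phi_{jr}$ with $j,r\le J$, and let $\Pi$ be the orthogonal projection onto $V$. We claim that for an absolute constant $C_0\ge e$,
$$\|\phi\|_6\le C_0^{J+1}\|\phi\|_2\qquad(\phi\in V).\tag{8}$$
Since $\dim V=(J+1)^2$, it suffices to bound the basis functions. Cauchy's formula on $|\theta|=\sqrt{r/\mu}\le1/2$, together with (4), gives $\|c_r\|_6\le e^{Cr}$.

For $\xi_j$, observe that any two masses of $\pi_1$ have ratio at most $\prod_{i\le2w}(1+i/w^2)\le e^3$. Hence $\sum_{a\in I_w}|\xi_j(a)|\le e^3(2w+1)$. Let $h=\lfloor(2w+1)/(J+1)\rfloor$. The set $I_w$ contains $h$ disjoint progressions, each with $J+1$ points and step $h$. On one of them, $|\xi_j|$ sums to at most $2e^3(J+1)$. The Lagrange basis polynomials of that progression are bounded on $I_w$ by $(4(J+1))^J/J!$. Thus $\|\xi_j\|_\infty\le C^{J+1}$, which proves (8).

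Set $C_1=16C_0^4$, and let $D\ge1$. Truncating the Taylor series of $e^{t_x}$ at degree $J$ approximates $\alpha_x$ uniformly within $D^{-J}e^{9R+9DR}$. Truncating the series in (7) at degree $J$ leaves a remainder of squared $L^2$ norm at most
$$\sum_{r>J}\frac{(4z_x^2)^r}{r!}\le D^{-2J}e^{4D^2z_x^2}.$$
Therefore $\|\nu_x-\Pi\nu_x\|_2\le D^{-J}\Gamma^{C_D}$. By (6) and (8), $\|\nu_x-\Pi\nu_x\|_6\le C_0^J\Gamma^C$. Apply $\|\cdot\|_4\le\|\cdot\|_2^{1/4}\|\cdot\|_6^{3/4}$, with $D$ defined by $C_0D^{-1/4}=C_1^{-1/(2\gamma)}$. The definition of $J$ then gives
$$\|\nu_x-\Pi\nu_x\|_4\le C_1^{-J/(2\gamma)}\Gamma^C\le\ell^{-1/2}\Gamma^C.\tag{9}$$

### C.3 Accuracy of $\hat\nu$

Write $\nu_T$ for the average of $\nu_x$ over $x\in T$. Given the split, (7) shows that $\tilde\nu$ has mean $\Pi\nu_{S''}$. Moreover, $\mathrm{Var}\,\phi_{jr}(Z_x)\le\|\phi_{jr}\|_4^2\|f_x\|_2$ and $|S''|\ge\ell/3$. Using (8) twice,
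$$\mathbb E\|\tilde\nu-\Pi\nu_{S''}\|_4^2\le C_0^{4J+4}(J+1)^24^J\,\Gamma^C/\ell\le C_1^J\Gamma^C/\ell\le\ell^{\gamma-1}\Gamma^C.$$

A convex function of a sample sum has no larger expectation without replacement than with replacement [20, Theorem 4]. Apply this pointwise to the fourth central moment, and integrate against $\pi$. By (6),
$$\mathbb E\|\nu_T-\nu_S\|_4^4\le\ell^{-2}\Gamma^C\qquad(T=S',S'').\tag{10}$$
Combining the last three displays gives $\mathbb E\|\tilde\nu-\nu_S\|_4^2\le\ell^{\gamma-1}\Gamma^C$.

Since $\int\tilde\nu=1$, the normalizing constant of $\hat\nu$ is $1+\|\tilde\nu_-\|_1$. Consequently,
$$\|\hat\nu-\nu_S\|_4\le\|\tilde\nu-\nu_S\|_4+(1+\|\nu_S\|_4)\|\tilde\nu_-\|_4.$$
Finally, $\|\tilde\nu_-\|_4\le\|\tilde\nu-\nu_S\|_4+\|(\nu_S)_-\|_4$, so (6) yields
$$\mathbb E\|\hat\nu-\nu_S\|_4^2\le\ell^{\gamma-1}\Gamma^C.\tag{11}$$

### C.4 Proof of Lemma 2

Condition on the split and on the pairs in $S''$. After Step 3, the pairs in $S'$ are independent with densities
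$$g_x=(1-\epsilon)f_x+\epsilon\hat\nu\ge f_x/2,\qquad g_x-f_x^+=\epsilon(\hat\nu-\nu_x).$$
By Lemma 1 and (5), their multiset has squared Hellinger distance from its target at most
$$\epsilon^2\Gamma^C\Big(\ell\,\|\hat\nu-\nu_{S'}\|_4^2+\max_x\|\hat\nu-\nu_x\|_4^2\Big).$$
By (6), (10), and (11), this has expectation at most $\delta^2\ell^{3\gamma}\Gamma^C$.

Consider three joint laws of the split and the two multisets. Under $P_0$, all pairs have densities $f_x$. Under $P_1$, those in $S'$ have densities $f_x^+$ instead. Under $P_2$, all have densities $f_x^+$. We have shown that Step 3 maps $P_0$ to within squared Hellinger distance $\delta^2\ell^{3\gamma}\Gamma^C$ of $P_1$.

Under $P_1$, the training copies in Step 4 have exactly the densities $f_x$. The same argument therefore shows that Step 4 maps $P_1$ equally close to $P_2$. Data processing and the triangle inequality finish the proof. ∎

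## D Small Counts

**Lemma 3.** *If every member of a small group has $\lambda_x\le4w_0^2$, then the squared Hellinger distance between its output and its target is at most $C\delta w_0^6$.*

*Proof.* Let $Y_x(s)$ be independent Poisson processes of rates $\eta\lambda_x$. The input is their multiset at time $1$, and the target is their multiset at time $1+\delta$. Given the labeled history, moves from $j$ to $j+1$ have intensity
$$M_j=\sum_x\eta\lambda_x\mathbf 1\{Y_x(s)=j\}.$$
Their intensity given the unlabeled history is a conditional expectation of $M_j$. Let $E_j=\{\Phi_j>0\}$ for $j\ge1$, and let $E_0$ be the sure event. By (3) and convexity,
$$H^2\le\int_1^{1+\delta}\sum_{j\ge0}\mathbb E\Big[\mathbf 1_{E_j}\frac{(M_j-\hat M_j)^2}{\hat M_j}\Big]ds,$$
where the expectation is under the true process.

Fix $j$ and $s$, and put $U=4w_0^2+j+1$. We have $M_j-\hat M_j=\sum_x\zeta_x-(j+1)/s$, where
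$$\zeta_x=\eta\lambda_x\mathbf 1\{Y_x(s)=j\}-\tfrac{j+1}s\mathbf 1\{Y_x(s)=j+1\}.$$
These variables are independent and centered, with $|\zeta_x|\le U$ and $\sum_x\mathbb E\zeta_x^2\le2U^2\,\mathbb E\Phi_{j+1}$. Expanding the fourth moment gives
$$\|M_j-\hat M_j\|_4^2\le CU^2(1+\mathbb E\Phi_{j+1}).$$
By (2) and Hölder's inequality, the $j$th summand is at most $CU^2\,\mathbb P(E_j)^{1/4}$.

The terms with $j<64w_0^2$ total $O(w_0^6)$. For larger $j$,
$$\mathbb P(E_j)\le\sum_x\frac{(2\lambda_x)^j}{j!}\le n\Big(\frac{8ew_0^2}j\Big)^j\le n2^{-j}\le2^{-j/2},$$
so the remaining terms total $O(1)$. ∎

## E Main Result: Proof of Theorem 1

Choose $\eta=\min\{1,\gamma/(4C_*)\}$. Then $\Gamma^{C_*}\le Ce^{\gamma R^2/2}$. In this appendix, constants depend on $\beta$. The size requirements fail with probability at most $2e^{-cm^2/n}\le1/n$, so it suffices to analyze the Poisson model.

Call a grouping *good* if $\lambda_x\le4w_0^2$ in all small groups and $R\le w/4$ in all large groups. This holds whenever every symbol satisfies $|\sqrt{A_x}-\sqrt{\lambda_x}|\le t$, where $t=w_0/4-1$. At most $n$ symbols have $\lambda_x\ge1$, and (1) applies to each. Any other symbol violates the inequality with probability at most $\lambda_x/\lceil t^2\rceil!$. Hence the grouping is good with probability at least $1-1/n$. In a good grouping, every large group has at most $n$ members, since they all have $\lambda_x\ge1$.

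Given the grouping, the groups are independent, both in the output and in the target. Their squared Hellinger errors can therefore be added. By Lemma 3, the small groups of a good grouping contribute at most $C\delta w_0^8$.

For the large groups, define
$$W_w=\sum_{x:\lambda_x\ge1}\mathbf 1\{A_x\in I_w\}\,e^{(\sqrt{\lambda_x}-w)^2/2}.$$
Each nonempty large group of a good grouping has $W_w\ge\max\{\ell,e^{R^2/2}\}$. By Lemma 2, it contributes at most $C\delta^2W_w^{4\gamma}=C\delta^2W_w^\beta$.

Let $k_j'$ count the symbols with $\sqrt{\lambda_x}\in[j,j+1)$. By (1),
$$\mathbb EW_w\le C\sum_{j\ge1}k_j'e^{-(j-w)^2/8}.$$
Jensen's inequality and subadditivity of $t\mapsto t^\beta$ give
$$\sum_w\mathbb EW_w^\beta\le C\sum_{j\ge1}(k_j')^\beta\le C\,\mathsf D_\beta(p,n).$$
The last step holds because $n_0\in[n/4,n]$, so each bin of either partition meets at most three bins of the other. Averaging over the grouping and using $\delta\le Cm/n$ proves the Hellinger bound.

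Clearly $\mathsf D_\beta\le k$. Since the $k_j$ are integers and $\sum_jj^2k_j\le n$, Hölder's inequality also gives
$$\mathsf D_\beta\le\sum_{j\le n^{1/3}}k_j^{1/4}+\sum_{j>n^{1/3}}k_j\le n^{1/4}\Big(\sum_{j\le n^{1/3}}j^{-2/3}\Big)^{3/4}+n^{1/3}\le4n^{1/3}.\qquad∎$$

## F Lower Bounds

We store $K$ bits in the probabilities of $K$ symbols. Enlarging the sample by a fraction $\delta$ reveals order $\delta K$ more information, while the information fluctuates by only $O(\sqrt K)$. All constants in this appendix are absolute.

### F.1 Information in unlabeled counts

Let $G$ be a large constant, let $b$ be uniform on $\{0,1\}^K$, and put
$$\lambda_i=(G(K+i)+b_i)^2\in[G^2K^2,9G^2K^2],\qquad1\le i\le K.$$
Given $b$, let $N_i(s)$ be independent Poisson processes of rates $\lambda_i$, and let $\Psi(s)$ be the multiset of their values. For $\delta\in(0,1]$, define
$$\imath(s)=\log\big(2^K\,\mathbb P(b\mid\Psi(s))\big),\qquad\Delta=\imath(1+\delta)-\imath(1).$$

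**Lemma 4.**

- *(a) $\mathrm{Var}\,\imath(s)\le CK$ for $s\in[1,2]$.*
- *(b) $\mathbb E\Delta\ge c\delta K$.*
- *(c) $\mathbb E\Delta_-\le1$ and $\mathbb E\Delta_+^2\le C(1+\delta K)^2$.*

*Proof.* Fix $s\in[1,2]$. Let $\sigma(j)$ be the index of the $j$th smallest count, with ties broken uniformly at random. If $\sigma(j)=i>j$, then $N_l\ge N_i$ for some $l\le j$. Since $\sqrt{s\lambda_i}-\sqrt{s\lambda_l}\ge G(i-l)/2$, a union bound and (1) give
$$\mathbb P(\sigma(j)=i)\le Ce^{-G^2(i-j)^2/16}.\tag{12}$$
The case $i<j$ is symmetric. Here $C$ does not depend on $G\ge4$.

(a) Let $\Psi_{-i}$ omit $N_i$, and put $\imath_{-i}=\log(2^K\mathbb P(b_{-i}\mid\Psi_{-i}))$. This variable does not depend on $(b_i,N_i)$. Computing $\mathbb P(b\mid\Psi,N_i)$ once by independence and once by Bayes' rule gives
$$\imath-\imath_{-i}=\log\mathbb P(b_i\mid N_i)+\log\mathbb P(N_i\mid\Psi)-\log\mathbb P(N_i\mid b,\Psi).$$
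For any integer variable $W$ and $\sigma$-field $\mathcal G$, the event $\mathbb P(W\mid\mathcal G)\le e^{-t-|W|}$ has probability at most $3e^{-t}$. Hence $\mathbb E\log^2\mathbb P(W\mid\mathcal G)\le C(1+\mathbb EW^2)$.

Use $W=b_i$ for the first term. For the other two, use $W=\sigma^{-1}(i)-i$, which has bounded second moment by (12). Since $\Psi$ and $W$ determine $N_i$, we have $\mathbb P(N_i\mid\mathcal G)\ge\mathbb P(W\mid\mathcal G)$ in both cases. Thus $\mathbb E(\imath-\imath_{-i})^2\le C$, and the Efron–Stein inequality proves (a).

(b) Observe the $K$ processes in a uniformly random order. Given their paths up to time $s$, the posterior of $b$ depends only on $\Psi(s)$. The process of current rank $j$ has intensity $a_j=\mathbb E[\lambda_{\sigma(j)}\mid\Psi(s),b]$ when $b$ is known, and $\bar a_j=\mathbb E[\lambda_{\sigma(j)}\mid\Psi(s)]$ otherwise. By (3),
$$\mathbb E\Delta=\int_1^{1+\delta}\sum_j\mathbb E\,d(a_j,\bar a_j)\,ds\ge\int_1^{1+\delta}\sum_j\frac{\|a_j-\bar a_j\|_2^2}{(6GK)^2}\,ds.$$
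The difference of these nested conditional expectations is an orthogonal projection, so
$$\|a_j-\bar a_j\|_2\ge\|\lambda_j-\mathbb E[\lambda_j\mid\Psi]\|_2-\|\lambda_{\sigma(j)}-\lambda_j\|_2.\tag{13}$$
Let $P_0,P_1$ be the two possible laws of $N_j$. Revealing the labels can only reduce the mean posterior variance, so
$$\mathbb E\,\mathrm{Var}(b_j\mid\Psi)\ge\frac12\sum\frac{P_0P_1}{P_0+P_1}\ge\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2=\frac{e^{-s}}4.$$
The two values of $\lambda_j$ differ by at least $2GK$. The first norm on the right of (13) is therefore at least $GK/e$. Since $|\lambda_i-\lambda_j|\le12G^2K|i-j|$, (12) bounds the second by $CG^2Ke^{-G^2/32}$. A sufficiently large $G$ proves (b).

(c) Write $N_i=N_i(1)$, and let $\mathcal F$ be the multiset of pairs $(N_i,N_i(1+\delta))$. By sufficiency, $e^\Delta=\mathbb P(b\mid\mathcal F)/\mathbb P(b\mid\Psi(1))$. Thus $\mathbb Ee^{-\Delta}=1$, which gives $\mathbb E\Delta_-\le1$.

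Let $\mathbb Q$ keep the law of $(b,N_1,\dots,N_K)$ but draw the increments independently from $\mathrm{Poi}(\delta(N_i+1))$. Under $\mathbb Q$, $b$ and $\mathcal F$ are independent given $\Psi(1)$, so $\mathbb E_{\mathbb Q}e^\Delta=1$. With $Z=\log(d\mathbb P/d\mathbb Q)$, a change of measure gives
$$\mathbb P(\Delta>2t)\le\mathbb P(Z>t)+e^{-t},\qquad\text{hence}\qquad\mathbb E\Delta_+^2\le4\mathbb EZ^2+8.$$
Given $b$ and the $N_i$, the variable $Z$ has mean $\delta\sum_id(\lambda_i,N_i+1)$ and variance $\delta\sum_i\lambda_i\log^2\frac{\lambda_i}{N_i+1}$. By the bound on $d$ and the inequality $\log^2(u/v)\le(u-v)^2/(uv)$, both are at most
$$\delta\sum_i\frac{(\lambda_i-N_i-1)^2}{N_i+1}.$$
This sum has $L^2$ norm at most $C\delta K$, by (2) and Cauchy–Schwarz. Part (c) follows. ∎

### F.2 From counts to distributions

Let $m$ lie in the range of Theorem 2. Take $K=\lfloor c_0\kappa\rfloor$, with $c_0$ small enough that $K<k$ and $9G^2K^3\le n/4$. Put $n_1=n+m/3$ and $\delta=m/(3n_1)$. Then both $\sqrt K$ and $\delta K$ are at least $c\log^4n$.

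Let $p^b$ give symbol $i\le K$ probability $\lambda_i/n_1$. We call the remaining mass $r_b\ge3/4$ the *filler*. For Theorem 2, it is placed on one symbol. For Theorem 3, it is spread over symbols of probability at most $n^{-4}$.

Let $O=(\Psi(1),N_0)$, where $N_0\sim\mathrm{Poi}(n_1r_b)$ is independent of the processes given $b$. There are two randomized maps, independent of $b$, each with total-variation error at most $1/n$.

- **From $O$ to $P_{p^b,n}$.** Adjoin one count $N_0$, or $N_0$ singletons, according to the filler type. Then subsample to size $n$.
- **From $P_{p^b,n+m}$ to $\Psi(1+\delta)$.** Subsample to size $\mathrm{Poi}(n+2m/3)$. Then delete the largest count, or all singletons. If the result does not have $K$ entries, return a fixed multiset that does.

The errors come from Poisson tails, which are $n^{-\omega(1)}$, and from collisions within a spread filler, which have probability at most $2n^{-2}$.

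Define the probability law $Q(O)=\mathbb P(\Psi(1))/((N_0+1)(N_0+2))$, and put $\jmath=\log(\mathbb P(O\mid b)/Q(O))$. Since $N_0\le3n$ with overwhelming probability,
$$\mathbb P(\jmath>\imath(1)+3\log n)\le1/n.\tag{14}$$
We write $\imath^+(b,\psi)$ for the value of $\imath(1+\delta)$ when $\Psi(1+\delta)=\psi$. For every $\psi$, the average of $e^{\imath^+(b,\psi)}$ over uniform $b$ equals one.

### F.3 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, suppose an amplifier has error $\varepsilon$. Composing it with the two maps above turns $O$ into a multiset $\tilde\Psi$ whose law, given $b$, is within $\varepsilon+2/n$ of that of $\Psi(1+\delta)$.

Let $\tau=4\log n$. Change measure to the law in which $O\sim Q$ is independent of $b$. Markov's inequality gives, for every $t$,
$$\mathbb P(\imath^+(b,\tilde\Psi)>t+\tau)\le\mathbb P(\jmath>t+3\log n)+n^3e^{-\tau}.$$
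Together with (14), this yields
$$\mathbb P(\imath(1)+\Delta-\tau>t)-\mathbb P(\imath(1)>t)\le\varepsilon+4/n.\tag{15}$$

By Lemma 4 and the Paley–Zygmund inequality, $\mathbb P(\Delta\ge c_1\delta K)\ge2c_2$ for some constants $c_1,c_2>0$. Put $I=\mathbb E\imath(1)$. By Chebyshev's inequality, we can choose $T=C\sqrt K$ so that the event
$$E=\{|\imath(1)-I|\le T,\ \Delta\ge c_1\delta K\}$$
has probability at least $c_2$.

Integrate (15) over $t\in[I-T,I+2T]$. The left side becomes $\mathbb E[\chi(\imath(1)+\Delta-\tau)-\chi(\imath(1))]$, where $\chi$ clips its argument to that interval. This difference is at least $\min\{T,c_1\delta K-\tau\}$ on $E$, and at least $-\tau-\Delta_-$ everywhere. Therefore
$$3T(\varepsilon+4/n)\ge c_2\min\{T,c_1\delta K-\tau\}-\tau-1.$$
Since $T$ and $\delta K$ both dominate $\tau$, we obtain $\varepsilon\ge c\min\{1,\delta\sqrt K\}$, as required. The theorem's last assertion follows by monotonicity in $m$. ∎

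### F.4 Proof of Theorem 3

We combine threshold decoding [17] with the soft-covering argument of [18]. Now $K=\Theta(n^{1/3})$. Put
$$I=\mathbb E\imath(1),\qquad g=\mathbb E\Delta,\qquad\zeta=n^{5/3}/m^2,\qquad M=\lceil e^{I+g/2}\rceil.$$
By Lemma 4, $K/g^2\le C\zeta$ and $g\ge cn^{1/6}$. Also $\zeta\ge n^{-1/3}$, and the hypothesis on $m$ lets us take $\zeta$ smaller than any prescribed constant. Draw $2M$ independent uniform codewords from $\{0,1\}^K$. Assign $M$ of them to class $0$ and $M$ to class $1$.

*The larger sample reveals the class.* Given $\psi$, the decoder returns the class of the first codeword $b'$ with $\imath^+(b',\psi)>I+3g/4$, and returns $0$ if there is none. Averaged over the code and a uniformly chosen codeword, its error on $\Psi(1+\delta)$ is at most
$$\mathbb P\big(\imath(1+\delta)\le I+3g/4\big)+2Me^{-I-3g/4}\le C\zeta.$$

*The smaller sample hides the class.* Let $t=I+g/4$, and let $\bar P$ be the marginal law of $O$. Let $P_b'$ be the law of $O$ given $b$, restricted to $\{\jmath\le t\}$. Since $P_b'\le e^tQ$, the average of $P_b'(o)$ over one class has variance at most $e^tQ(o)\bar P(o)/M$. Sum the standard deviations over $o$ and apply Cauchy–Schwarz. The expected total-variation distance between that class's mixture and $\bar P$ is then at most
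$$\mathbb P(\jmath>t)+\sqrt{e^t/M}\le C\zeta,$$
by (14) and Lemma 4(a).

Fix a code for which the decoding error and both distances are at most $C\zeta$. Discard the codewords whose own decoding error exceeds $\sqrt\zeta$. This removes at most a $C\sqrt\zeta$ fraction of each class, so the remaining two mixtures are within $C\sqrt\zeta$ of each other. No vector survives in both classes, because $\sqrt\zeta<1/2$.

*The property encodes the class.* We choose the filler of each surviving $p^b$ according to its class $y\in\{0,1\}$. This does not affect $O$ or $\Psi$.

For entropy, the first $K$ symbols contribute at most $\log n$. A uniform filler on $n^4$ symbols contributes at most $4\log n+1$. By continuity, spreading it further attains any larger value with finite support. We can therefore arrange $f(p^b)=6\log n+y$.

For the other two properties, spread the filler uniformly over $\lfloor(1+y)k/4\rfloor$ symbols. The normalized support size then takes two values at least $1/5$ apart. All nonzero probabilities are at least $1/k$, so the distance to uniformity equals $2(1-|\mathrm{supp}\,p^b|/k)$ and also takes two such values.

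Let $\mathcal P$ consist of all relabelings of these distributions within one finite set containing their supports. The estimator $\hat f$ applies the second map of Appendix F.2, decodes the class, and returns the corresponding value of $f$. It is symmetric, and its loss on $\mathcal P$ is at most $v^2(\sqrt\zeta+1/n)$.

For each class, consider the prior that picks a uniform surviving codeword and a uniform relabeling. The conditional law of $X^n$ given its profile is the same under both priors. By the first map of Appendix F.2, the two sample laws $Q_0,Q_1$ are therefore within total variation $C\sqrt\zeta$. Every estimator has average squared loss at least
$$\frac{v^2}4\sum\min\{Q_0,Q_1\}\ge\frac{v^2}4\big(1-C\sqrt\zeta\big).$$
Since $\sqrt\zeta=n^{5/6}/m$, the theorem follows. ∎

## References

[1] Y. Hao, A. Orlitsky, A. T. Suresh, Y. Wu. Data amplification: A unified and competitive approach to property estimation. NeurIPS 2018. arXiv:1904.00070.

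[2] Y. Hao, A. Orlitsky. Data amplification: Instance-optimal property estimation. ICML 2020. arXiv:1903.01432.

[3] G. Valiant, P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.

[4] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[5] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[6] J. Acharya, H. Das, A. Orlitsky, A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. ICML 2017.

[7] L. Le Cam. On the information contained in additional observations. *Ann. Statist.*, 1974.

[8] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. ICML 2020. arXiv:1904.12053.

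[9] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[10] V. Feldman, S. Kale, M. Majid, K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

[11] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, A. T. Suresh. Tight bounds for universal compression of large alphabets. ISIT 2013.

[12] A. Orlitsky, A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. NeurIPS 2015.

[13] Y. Han, J. Niles-Weed, Y. Shen, Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

[14] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[15] Y. Liang, Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

[16] B. Roos. Closeness of convolutions of probability measures. *Bernoulli*, 2010.

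[17] C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

[18] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[19] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
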